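\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\G}{\mathcal G}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Zz}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon_N}
\newcommand{\post}{\Pi_N(\cdot|D_N)}

\begin{document}

\title[A short proof of variational posterior convergence]
{A short proof of the consistency of variational inference for Besov priors in non-linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zu, Jia and Wang gave contraction rates for variational posteriors in non-linear inverse problems with a truth in $B^\alpha_{pp}$, a rescaled Besov prior and a $p$-exponential mean-field family. We give a short proof of their theorem. It rests on a grid for the wavelet coefficients and on one explicit product measure. It needs no tests, sieves, metric entropy, small ball estimates or two-level concentration. The proof also removes the logarithmic factor, covers every $p\ge1$ without truncating the prior, and bounds all moments of the loss of order less than two. We show that their intermediate bound for arbitrary variational families is false as printed when $p<2$, and we prove it with a corrected exponent.
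\end{abstract}

\maketitle

\section{Introduction}

In an inverse problem for a partial differential equation (PDE), a coefficient has to be recovered from noisy values of a solution. The Bayesian approach answers with a posterior distribution \cite{Stuart}, and Besov priors suit coefficients whose smoothness varies in space \cite{LSS}. Sampling the posterior is expensive, since each evaluation of the likelihood requires a PDE solve. Variational inference instead computes the member $\hat Q$ of a tractable family $\Qq$ that is closest to the posterior in Kullback--Leibler (KL) divergence.

Zu, Jia and Wang \cite{ZJW} studied how fast $\hat Q$ contracts around a truth $\theta_0\in B^\alpha_{pp}$ as the sample size $N$ grows. Their forward map $\G$ smooths by $\kappa$ derivatives and has polynomial growth of degree $\mu$. For $1\le p\le2$ and the $p$-exponential mean-field family $\Qq_E$, their main result \cite[Theorem 3.5]{ZJW} is
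\[
P^{(N)}_{\theta_0}\hat Q\norm{\G(\theta)-\G(\theta_0)}_{L^2_\lambda}^{\frac2{\mu+1}}
\lesssim \eps^{\frac2{\mu+1}}\log N,
\qquad \eps=N^{-\frac{\alpha+\kappa}{2\alpha+2\kappa+d}},
\]
together with a corresponding bound for the parameter. Their proof checks the hypotheses of a general theorem of Zhang and Gao \cite{ZG}. To do so it uses a family of sieves, Hellinger tests, the metric entropy of Besov balls, Talagrand's two-level concentration inequality, small ball asymptotics and a decentering inequality.

In this paper we prove the result directly. We give each parameter an integer size $m(\theta)\simeq N\eps^2(1+\norm{\theta})^p$, with a suitable Besov norm, and apply the duality formula for the KL divergence twice. The first application bounds the mean of $m$ under $\hat Q$ and needs only an exponential moment of the prior. The second bounds the mean of $Nh^2$ in terms of the mean of $m$, where $h$ is the Hellinger distance to the truth. For this we cut the parameters of size $k$ into coordinate boxes whose mesh depends on $k$. Since the prior is a product measure, the sum over the boxes factorizes. A single product measure controls both the normalizing constant of the posterior and the variational error.

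The outcome, Theorem \ref{thm:final}, contains \cite[Theorem 3.5]{ZJW}, with weaker hypotheses and no logarithm. In \cite{ZJW} that theorem is deduced from a bound for arbitrary families $\Qq$, their Theorem 3.3. We prove the latter as printed when $p=2$ or when the growth exponents vanish. Otherwise we prove it with a smaller moment exponent. Some change is necessary, because the printed statement is false for every $p<2$ (Proposition \ref{prop:counter}).

\subsection*{Related work}
The method of prior mass and testing \cite{GGV} was carried over to non-linear inverse problems by means of rescaled Gaussian priors; see \cite{MNP,Nickl}. Contraction for $p$-exponential priors was studied in \cite{ADH}, and for Laplace priors in inverse problems in \cite{AW}. The recent adaptive results of Giordano and Szab\'o \cite{GS} also use sieves and tests.

For variational posteriors, the splitting of the rate into $\eps^2+\gamma_N^2$ and the use of duality relative to the posterior come from \cite{ZG}; see also \cite[Section 8.2]{Castillo}. Gaussian priors in the present model were treated in \cite{ZJM}. Short proofs without tests are known for tempered posteriors \cite{AR,YPB}, whereas the posterior here is not tempered.

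The closest methods are those of Walker and of T.~Zhang. Walker \cite{Walker} replaced tests by a martingale argument and a sum of square roots of prior masses. He evaluated this sum for series priors by partitioning each coefficient. Rates were derived from this idea in \cite{WLP,Xing}. Step (ii) of Lemma \ref{lem:exp} is Walker's argument, and Lemma \ref{lem:grid} is a quantitative form of his partition. Zhang \cite[Corollary 3.3]{TZ} combined duality with sums of powers of prior masses to treat minimizers over an arbitrary class of measures. His bound involves upper brackets of the likelihood, which an $L^2$ Lipschitz condition does not provide. What we add is the dependence of the mesh on $m(\theta)$, the separate control of $m$, the comparison measure of Theorem \ref{thm:gamma}, and the use of log-concavity to reach the stated moments.

\subsection*{Organization}
Section \ref{sec:setting} describes the model and the priors. Section \ref{sec:results} states the results; Theorems \ref{thm:general}--\ref{thm:final} carry the same numbers as their counterparts in \cite{ZJW}. Section \ref{sec:conclusion} concludes. The proofs are in Section \ref{sec:proofs}, apart from two elementary lemmas on product measures, which are in Section \ref{sec:prior}.

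\subsection*{Basic notations}
We write $Q\varphi=\int\varphi\,dQ$, and $D(Q\Vert P)$ for the KL divergence. It is convex, is additive over products, and does not increase under push-forward. The Hellinger distance between densities is given by $h^2(p_1,p_2)=1-\int\sqrt{p_1p_2}$, and $h^2$ is convex in each argument. Constants, including those hidden in $\lesssim$ and $\simeq$, never depend on $N$ or $\Qq$. For non-increasing $\phi\ge0$ and $k>0$ we have
\begin{equation}\label{sumint}
\sum_{j\ge1}\phi(j/k)\le k\int_0^\infty\phi(t)\,dt .
\end{equation}
We quote three standard facts.

\smallskip\noindent\emph{Wavelet norms} \cite{GN,Triebel}. Let $1\le q<\infty$. For a Daubechies basis $\{\psi\}$ of regularity greater than $|t|$, with $L(\psi)$ the level of $\psi$,
\begin{equation}\label{wavelet}
\norm{f}^q_{B^t_{qq}(\mathbb R^d)}\simeq\sum_\psi 2^{qL(\psi)(t+d/2-d/q)}|\langle f,\psi\rangle|^q,
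\qquad B^t_{22}=H^t .
\end{equation}
Multiplication by a function in $C_c^\infty(\Zz)$ is bounded from $B^t_{qq}(\mathbb R^d)$ to $B^t_{qq}(\Zz)$, and from $B^t_{qq}(\Zz)$ to $B^t_{qq}(\mathbb R^d)$.

\smallskip\noindent\emph{Donsker--Varadhan duality} (see \cite[Proposition 2.1]{TZ}). If $\varphi\ge0$ or $\varphi\in L^1(Q)$, then
\begin{equation}\label{DV}
Q\varphi\le D(Q\Vert P)+\log Pe^\varphi .
\end{equation}

\smallskip\noindent\emph{Borell's lemma} \cite{Borell}. Let $Q$ be a log-concave probability measure on a separable Hilbert space, and let $\norm{\cdot}$ be a Borel seminorm with values in $[0,\infty]$ that is finite $Q$-almost surely. Then
\begin{equation}\label{borell}
Q\norm{\theta}^k\le C_k\,(Q\norm{\theta})^k,\qquad k\ge1,
\end{equation}
where $C_k$ depends only on $k$. A measure on $\mathbb R$ with a log-concave density is log-concave, and log-concavity is preserved by products, continuous affine maps and weak limits.

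\section{Statistical setting}\label{sec:setting}

\subsection{Forward map and variational posterior}
Let $\Zz\subset\mathbb R^d$ be a bounded smooth domain, $(\mathcal X,\lambda)$ a probability space, and $V$ a finite-dimensional Euclidean space. The parameter $\theta$ lies in a subspace $\Theta$ of $L^2(\Zz)$ and determines the coefficient $f_\theta=\Phi(\theta)$ through a link function $\Phi$. Given a jointly measurable forward map $\G:\Theta\to L^2_\lambda(\mathcal X,V)$, we observe $D_N=(Y_i,X_i)_{i=1}^N$, where
\[
Y_i=\G(\theta)(X_i)+e_i,\qquad X_i\sim\lambda,\quad e_i\sim N(0,I_V),
\]
and all $X_i,e_i$ are independent. Let $p_\theta$ be the density of one observation with respect to $dy\times d\lambda$. We write $P_0=P^{(N)}_{\theta_0}$ for the law of $D_N$ under the truth $\theta_0$. For a prior $\Pi_N$, put
\[
\Lambda(\theta)=\sum_{i=1}^N\log\frac{p_\theta}{p_{\theta_0}}(Y_i,X_i),\qquad Z=\Pi_Ne^{\Lambda}.
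\]
The posterior is $d\post=Z^{-1}e^\Lambda\,d\Pi_N$. For a family $\Qq$ of probability measures, define
\[
\hat Q=\operatorname*{argmin}_{Q\in\Qq}D(Q\Vert\post),\qquad
\gamma_N^2=\frac1N\inf_{Q\in\Qq}P_0D(Q\Vert\post).
\]
As in \cite{ZJW}, a measurable minimizer is taken as given.

\subsection{Besov-type priors}
Fix $1\le p<\infty$, $\alpha>d/p$ and $\kappa\ge0$. The law $Exp(p;v,\tau)$ has density proportional to $\exp\{-|t-v|^p/(p\tau^p)\}$, and is the point mass at $v$ if $\tau=0$. Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent with law $Exp(p;0,1)$, and $\pi$ is the law of $(\xi_j)_{j\ge1}$.

Fix a compact set $K\subset\Zz$ and $\chi\in C_c^\infty(\Zz)$ with $\chi=1$ on $K$. Take a sufficiently regular Daubechies basis of $L^2(\mathbb R^d)$; regularity greater than $\max(\alpha,\kappa)$ is enough. List the wavelets whose support meets $K$ as $\psi_1,\psi_2,\dots$, in order of their levels $L_j\ge-1$. As in \cite{ZJW}, level $L$ contributes $\simeq2^{Ld}$ of them, so $2^{L_jd}\simeq j$. Set
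\[
\eps=N^{-\frac{\alpha+\kappa}{2\alpha+2\kappa+d}},\qquad n=N\eps^2\ge1,\qquad
\sigma_j=n^{-1/p}\,2^{-L_j(\alpha+d/2-d/p)} .
\]
The \emph{rescaled Besov prior} $\Pi_N$ is the image of $\pi$ under the linear map
\[
Tx=\sum_{j\ge1}\sigma_jx_j\,\chi\psi_j .
\]
The \emph{truncated prior} keeps only the $d_J$ terms with $L_j\le J$. Here $2^{Jd}\simeq n$, so $d_J\simeq n$.

\section{Variational posterior consistency theorem}\label{sec:results}

\subsection{Conditions for the forward map}
Let $\Rr=B^b_{pp}(\Zz)\subset\Theta$, and let $\norm{\cdot}_*$ be the norm of $(H^\kappa(\Zz))^*$. The following two conditions are those of \cite{ZJW}.

\begin{condition}[Locally Lipschitz]\label{con:lip}
There are $C_U,C_L>0$ and $\mu,l\ge0$ such that
\begin{gather}
\sup_{x\in\mathcal X}|\G(\theta)(x)|_V\le C_UM^\mu\qquad\text{if } M>1,\ \norm{\theta}_\Rr<M,\label{bound}\\
\norm{\G(\theta)-\G(\theta')}_{L^2_\lambda}\le C_L\big(1+\norm{\theta}_\Rr^l\vee\norm{\theta'}_\Rr^l\big)\norm{\theta-\theta'}_*
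\qquad\text{for }\theta,\theta'\in\Rr.\label{lip}
\end{gather}
\end{condition}

\begin{condition}[Stability]\label{con:stab}
There are $F:\mathbb R^+\to\mathbb R^+$, $C_T>0$ and $\nu\ge0$ such that
\[
F(\norm{f_\theta-f_{\theta_0}})\le C_TM^\nu\norm{\G(\theta)-\G(\theta_0)}_{L^2_\lambda}
\qquad\text{if } M>1,\ \norm{\theta}_\Rr<M.
\]
\end{condition}

We treat two losses together. The pair $(\Ll,a)$ stands for either of
\begin{align}
\Ll(\theta)&=\norm{\G(\theta)-\G(\theta_0)}_{L^2_\lambda}, & a&=\mu,\label{loss1}\\
\Ll(\theta)&=F(\norm{f_\theta-f_{\theta_0}}), & a&=\mu+\nu.\label{loss2}
\end{align}
Condition \ref{con:stab} is assumed only in the case \eqref{loss2}.

\subsection{Results for rescaled Besov priors}
In this subsection $\theta_0\in B^\alpha_{pp}(\Zz)$ is supported in $K$, Condition \ref{con:lip} holds for some $b<\alpha-d/p$, and
\begin{equation}\label{smooth}
\alpha+\kappa+\frac d2\ge\frac{d(l+1)}p .
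\end{equation}
In \cite{ZJW} it is assumed in addition that $p\le2$ and that \eqref{smooth} holds without the term $d/2$. We write $h(\theta)=h(p_\theta,p_{\theta_0})$.

\begin{theorem}\label{thm:general}
For every variational family $\Qq$,
\begin{equation}\label{master}
P_0\hat Q\Big[\frac{h(\theta)^2}{\eps^2}+\norm{\theta}_\Rr^p\Big]\lesssim1+\frac{\gamma_N^2}{\eps^2}.
\end{equation}
Moreover, for $0<r\le 2p/(p+2a)$,
\begin{equation}\label{general}
P_0\hat Q\Ll^r\lesssim\eps^r+\gamma_N^2\,\eps^{r-2}.
\end{equation}
\end{theorem}

The family $\Qq_E$ consists of the laws on $L^2(\Zz)$ of the almost surely convergent series $\sum_j\vartheta_j\chi\psi_j$, where the $\vartheta_j$ are independent and $p$-exponential with arbitrary locations and scales. Every such law is log-concave. Following \cite{ZG}, let
\[
R(Q)=\frac1ND(Q\Vert\Pi_N)+\frac12Q\norm{\G(\theta)-\G(\theta_0)}^2_{L^2_\lambda}.
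\]

\begin{theorem}\label{thm:gamma}
There is a non-random $Q_N\in\Qq_E$ such that $W=D(Q_N\Vert\Pi_N)-Q_N\Lambda$ satisfies $P_0|W|^k\lesssim n^k$ for each fixed $k\ge1$. In particular $R(Q_N)\lesssim\eps^2$, and $\gamma_N\lesssim\eps$ whenever $Q_N\in\Qq$.
\end{theorem}

We now state the main theorem.

\begin{theorem}\label{thm:final}
Let $\Qq=\Qq_E$. Then
\[
P_0\hat Q\norm{\G(\theta)-\G(\theta_0)}_{L^2_\lambda}^{\frac2{\mu+1}}\lesssim\eps^{\frac2{\mu+1}}.
\]
If Condition \ref{con:stab} also holds, then
\[
P_0\hat Q\big[F(\norm{f_\theta-f_{\theta_0}})\big]^{\frac2{\mu+\nu+1}}\lesssim\eps^{\frac2{\mu+\nu+1}}.
\]
For both losses we also have $P_0\hat Q\Ll^r\lesssim\eps^r$ for each fixed $0<r<2$. The same conclusions hold for any family of log-concave measures that contains $Q_N$.
\end{theorem}

Theorem 3.3 of \cite{ZJW} asserts \eqref{general} for arbitrary $\Qq$ with $r=2/(a+1)$. This exponent lies in the range of Theorem \ref{thm:general} exactly when $a=0$ or $p\ge2$. Outside these cases the assertion can fail.

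\begin{proposition}\label{prop:counter}
Let $1\le p<2$. In each case below there is an example that satisfies all hypotheses of \cite[Theorem 3.3]{ZJW} and has $\gamma_N\lesssim\eps$.
\begin{enumerate}
\item[(i)] For $\mu=0$ and any $\nu>0$, the bound \eqref{general} for the loss \eqref{loss2} fails for every $r>2p/(p+2\nu)$, and in particular for $r=2/(\nu+1)$.
\item[(ii)] For any $\mu>p/(2-p)$, the loss \eqref{loss1} has $P_0\hat Q\Ll^{2/(\mu+1)}=\infty$ for all $N\ge2$.
\end{enumerate}
\end{proposition}

By (i), no larger exponent depending only on $p$ and $a$ is possible in \eqref{general} when $p<2$. The discrepancy arises in step (i) of the proof of \cite[Theorem 3.3]{ZJW}. The sieve there has radius $M(\varepsilon/\eps)^{2/p}$, but the Hellinger distance is compared with the loss as if the radius were $M\varepsilon/\eps$.

\subsection{Results for high-dimensional Besov priors}
For $q\ge1$, let $\Qq_E^J(q)$ consist of the laws of $\sum_{j\le d_J}\vartheta_j\chi\psi_j$ with independent $q$-exponential $\vartheta_j$. The next theorem contains \cite[Theorems 3.7--3.9]{ZJW}.

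\begin{theorem}\label{thm:trunc}
Let $p\ge2$ and let $\Pi_N$ be the truncated prior. Then Theorems \ref{thm:general}--\ref{thm:final} hold with $\Qq_E^J(q)$ in place of $\Qq_E$, and it suffices that $b\le\alpha$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of findings}
The variational posterior over $\Qq_E$ contracts at the rate $\eps$, so the product structure of this family costs no logarithm. The results of \cite[Section 4]{ZJW} on Darcy flow and on subdiffusion are obtained by checking Conditions \ref{con:lip} and \ref{con:stab}. Given those checks, Theorem \ref{thm:final} removes the logarithm there too.

\subsection{Limitations and future directions}
For $p<2$ and $0<\mu\le p/(2-p)$, we neither prove nor refute the exponent $2/(\mu+1)$ for the loss \eqref{loss1} and arbitrary $\Qq$. For the family of all product measures, Theorems \ref{thm:general} and \ref{thm:gamma} give the rate $\eps$, but only for moments of order at most $2p/(p+2a)$. As in \cite{ZJW}, the prior depends on $\alpha$, and the constants of the forward map must grow polynomially.

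\section{Proofs of results for inverse problems}\label{sec:proofs}

\subsection{Coordinates and information distances}
Put $s=(\alpha+\kappa)/d-1/p>0$. Then $N=n^{1+2s+2/p}$, and \eqref{smooth} says that $2l/p\le1+2s$. By duality, $\norm{\chi f}_*\lesssim\norm{f}_{H^{-\kappa}(\mathbb R^d)}$. Hence \eqref{wavelet} and $2^{L_jd}\simeq j$ give
\begin{equation}\label{coord}
n\norm{Tx}_\Rr^p\lesssim\sum_jw_j|x_j|^p,\qquad
N\norm{Tx}_*^2\lesssim\sum_j(n/j)^{1+2s}x_j^2,
\end{equation}
where $w_j=j^{-p(\alpha-b)/d}$. About these weights we use only
\begin{equation}\label{weights}
0\le w_j\le1,\qquad\sum_jw_j\lesssim n .
\end{equation}
For $\pi$-almost every $x$ the series $Tx$ converges in $L^2$ and in $\Rr$, and we discard the remaining $x$. Since $\theta_0=\chi\theta_0$ is supported in $K$, the sequence $u_j=\langle\theta_0,\psi_j\rangle/\sigma_j$ satisfies
\begin{equation}\label{truth}
\theta_0=Tu,\qquad\sum_j|u_j|^p\lesssim n .
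\end{equation}
Define
\[
g_\theta=\G(\theta)-\G(\theta_0),\qquad
\omega(\theta)=1+\norm{\theta}_\Rr,\qquad
m(\theta)=\lceil n\,\omega(\theta)^p\rceil .
\]
By \eqref{bound}, $\norm{g_\theta}_\infty\lesssim\omega^\mu$.

Next we recall the usual comparison of $h$ with the $L^2_\lambda$ distance \cite{Birge,MNP}. A Gaussian integral gives
\[
h^2(p_\theta,p_{\theta'})=\int\big(1-e^{-|\G(\theta)-\G(\theta')|_V^2/8}\big)\,d\lambda .
\]
Since $t/(1+t)\le1-e^{-t}\le t$ for $t\ge0$, it follows that
\begin{equation}\label{hell}
h(p_\theta,p_{\theta'})\le\norm{\G(\theta)-\G(\theta')}_{L^2_\lambda},\qquad
\norm{g_\theta}^2_{L^2_\lambda}\le\big(8+\norm{g_\theta}_\infty^2\big)h(\theta)^2 .
\end{equation}
Thus $\Ll\lesssim\omega^ah$ for both losses. Young's inequality then gives, for each fixed $k>0$,
\begin{equation}\label{young}
(\Ll/\eps)^{\frac{2k}{k+2a}}\lesssim\omega^k+h^2/\eps^2 .
\end{equation}

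Finally, if $R(Q)<\infty$, then
\begin{equation}\label{elbo}
0\le D(Q\Vert\post)=D(Q\Vert\Pi_N)-Q\Lambda+\log Z .
\end{equation}
The $P_0$-mean of $D(Q\Vert\Pi_N)-Q\Lambda$ is $NR(Q)$. Since $P_0Z=1$, we see that $\log Z$ is integrable and
\begin{equation}\label{evidence}
-NR(Q)\le P_0\log Z\le0,\qquad\text{and}\qquad\gamma_N^2\le R(Q)\ \text{ if }Q\in\Qq .
\end{equation}

\subsection{Contraction rates for rescaled Besov priors}

\begin{lemma}\label{lem:exp}
There are constants $c,C>0$ such that
\[
P_0\,\Pi_Ne^{\Lambda+cm}\le e^{Cn},\qquad
P_0\big(\Pi_Ne^{\Lambda+Nh^2-Cm}\big)^{1/2}\le1 .
\]
\end{lemma}

\begin{proof}
Since $P_0e^{\Lambda(\theta)}=1$, the first expression equals $\Pi_Ne^{cm}$. By \eqref{coord} we have $m(Tx)\lesssim n+\sum_jw_j|x_j|^p$. So the first bound follows from \eqref{weights} and Lemma \ref{lem:moment}. We prove the second in three steps.

(i) For each integer $k\ge n$, intersect the set $\{x:m(Tx)=k\}$ with the boxes of scale $k$ from Lemma \ref{lem:grid}. The resulting cells form a countable partition, up to a $\pi$-null set. Let $x,y$ lie in one cell $A$ of scale $k$. On $A$ we have $\omega^p\le k/n$. By \eqref{hell}, \eqref{lip}, \eqref{coord} and $2l/p\le1+2s$,
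\begin{align*}
Nh^2(p_{Tx},p_{Ty})&\lesssim(k/n)^{2l/p}\sum_j(n/j)^{1+2s}(x_j-y_j)^2\\
&\le\sum_j(k/j)^{1+2s}(x_j-y_j)^2\le C_0k .
\end{align*}
Hence the Hellinger diameter $\eta$ of $\{p_{Tx}:x\in A\}$ satisfies $N\eta^2\le C_1k$, with $C_1$ independent of $k$ and $A$.

(ii) Fix such a cell with $\pi(A)>0$. Put
\[
H=\sup_{x\in A}h(Tx),\qquad
Z_i=\int_A\prod_{t=1}^i\frac{p_{Tx}}{p_{\theta_0}}(Y_t,X_t)\,\pi(dx),\qquad Z_0=\pi(A).
\]
Then $Z_{i+1}/Z_i=(\bar p_i/p_{\theta_0})(Y_{i+1},X_{i+1})$, where $\bar p_i$ is a mixture of the densities $p_{Tx}$, $x\in A$, with weights depending on the first $i$ observations. By convexity, $h(\bar p_i,p_{Tx})\le\eta$ for all $x\in A$. So $H\le\eta+h(\bar p_i,p_{\theta_0})$. Given the first $i$ observations, the mean of $\sqrt{Z_{i+1}/Z_i}$ is therefore
\[
1-h^2(\bar p_i,p_{\theta_0})\le\exp\{\eta^2-H^2/2\}.
\]
Conditioning $N$ times, we obtain
\[
P_0\Big(\int_Ae^{\Lambda(Tx)+Nh(Tx)^2}\pi(dx)\Big)^{1/2}
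\le e^{NH^2/2}P_0\sqrt{Z_N}\le e^{C_1k}\sqrt{\pi(A)} .
\]

(iii) The square root is subadditive. Summing over the cells and using Lemma \ref{lem:grid} gives
\[
P_0\big(\Pi_Ne^{\Lambda+Nh^2-Cm}\big)^{1/2}\le\sum_{k\ge1}e^{(C_0+C_1-C/2)k}.
\]
This is at most $1$ once $C\ge2(C_0+C_1+1)$.
\end{proof}

We prove Theorem \ref{thm:gamma} first, since the other two theorems use it.

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
We alter the prior only in the coordinates
\[
I=\{j:\ j\le n\ \text{ or }\ |u_j|>1\}.
\]
By \eqref{truth}, $|I|\lesssim n$. Let $Q_N\in\Qq_E$ be the law of $Tx$, where
\[
x_j=u_j\mathbf 1_I(j)+\tau_j\xi_j,\qquad\tau_j=\min\{1,(j/n)^{s+1/2}\}.
\]
For $j\notin I$ we have $\tau_j=1$, $x_j=\xi_j$ and $|u_j|\le1$. Thus, for every $j$,
\[
\E|x_j|^p\lesssim1+|u_j|^p,\qquad\E(x_j-u_j)^2\lesssim\tau_j^2 .
\]
Now \eqref{coord}--\eqref{truth} and \eqref{sumint} give
\begin{align*}
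D(Q_N\Vert\Pi_N)&\le\sum_{j\in I}\Big(\log\frac1{\tau_j}+\frac{\E|x_j|^p-\E|\xi|^p}{p}\Big)\lesssim n,\\
n\,Q_N\norm{\theta}_\Rr^p&\lesssim\sum_jw_j(1+|u_j|^p)\lesssim n,\\
N\,Q_N\norm{\theta-\theta_0}_*^2&\lesssim\sum_j\min\{1,(n/j)^{1+2s}\}\lesssim n .
\end{align*}
By Condition \ref{con:lip},
\[
U(\theta):=1+\norm{g_\theta}_\infty^2+N\norm{g_\theta}^2_{L^2_\lambda}
\lesssim\omega^{2\mu}+\omega^{2l}N\norm{\theta-\theta_0}_*^2 .
\]
So \eqref{borell} and the Cauchy--Schwarz inequality yield $Q_NU^k\lesssim n^k$.

Fix $\theta$ and put $S=\sum_i|g_\theta(X_i)|_V^2$. Since $e^t\le1+2t$ on $[0,1]$,
\[
P_0e^{S/U}\le\big(1+2\norm{g_\theta}^2_{L^2_\lambda}/U\big)^N\le e^2 .
\]
Given the design, $\Lambda(\theta)$ has law $N(-S/2,S)$. Hence $P_0|\Lambda(\theta)|^k\lesssim U(\theta)^k$. By Jensen's inequality, $P_0|Q_N\Lambda|^k\lesssim Q_NU^k\lesssim n^k$, which proves the bound on $W$. The remaining claims follow from $NR(Q_N)=P_0W$ and \eqref{evidence}.
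\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We may assume that $\gamma_N<\infty$. Put
\[
\Delta=D(\hat Q\Vert\post)-\log Z .
\]
The minimality of $\hat Q$, \eqref{evidence} and Theorem \ref{thm:gamma} give
\[
P_0\Delta\le N\gamma_N^2+NR(Q_N)\lesssim N\gamma_N^2+n .
\]
This does not require $Q_N\in\Qq$. With $P=\post$, inequality \eqref{DV} reads
\begin{equation}\label{DV2}
\hat Q\varphi\le\Delta+\log\Pi_Ne^{\Lambda+\varphi}.
\end{equation}
Take $\varphi=cm$. Jensen's inequality and Lemma \ref{lem:exp} give
\[
c\,P_0\hat Qm\le P_0\Delta+Cn .
\]
In particular $\hat Qm<\infty$ almost surely, so we may take $\varphi=Nh^2-Cm$. Since $P_0\log Y\le2\log P_0\sqrt Y$ for positive $Y$, Lemma \ref{lem:exp} gives
\[
N\,P_0\hat Qh^2\le P_0\Delta+C\,P_0\hat Qm .
\]
Dividing the last two bounds by $n=N\eps^2$ proves \eqref{master}. Then \eqref{young} with $k=p$ proves \eqref{general} for $r=r_0:=2p/(p+2a)$. For smaller $r$, use $t^r\le1+t^{r_0}$.
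\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:final}]
Since $Q_N\in\Qq$, Theorems \ref{thm:general} and \ref{thm:gamma} give $P_0\hat Qh^2\lesssim\eps^2$. Also $\Delta\le W$ almost surely, by \eqref{elbo} and the minimality of $\hat Q$. Put $Y=e^{-Cn}\Pi_Ne^{\Lambda+cm}$, so that $P_0Y\le1$. By \eqref{DV2},
\[
cn\,\hat Q\omega\le c\,\hat Qm\le W+Cn+\log_+Y .
\]
Fix $k\ge1$. As $(\log_+Y)^k\lesssim Y$ and $P_0|W|^k\lesssim n^k$, we get $P_0(\hat Q\omega)^k\lesssim1$. The measure $\hat Q$ is log-concave, so \eqref{borell} gives $P_0\hat Q\omega^k\lesssim1$. By \eqref{young},
\[
P_0\hat Q(\Ll/\eps)^{\frac{2k}{k+2a}}\lesssim1 .
\]
The choice $k=2$ gives the two displayed bounds of the theorem. For $r<2$, choose $k$ with $2k/(k+2a)\ge r$.
\end{proof}

\subsection{Contraction rates for high-dimensional Besov priors}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
The prior now has only the coordinates $j\le d_J$. Over these indices \eqref{weights} holds for every $b\le\alpha$, since $d_J\simeq n$. Lemmas \ref{lem:moment} and \ref{lem:grid} cover finite products, so Lemma \ref{lem:exp} is unchanged.

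In the proof of Theorem \ref{thm:gamma}, take $x_j=u_j+\tau_j\zeta_j$ for $j\le d_J$, with independent $\zeta_j\sim Exp(q;0,1)$, and $x_j=0$ for $j>d_J$. Each $j\le d_J$ contributes at most $\log(1/\tau_j)+C(1+|u_j|^p)$ to the KL divergence, so the total is again $\lesssim n$. The bound for $N\,Q_N\norm{\theta-\theta_0}_*^2$ gains the term
\[
\sum_{j>d_J}(n/j)^{1+2s}u_j^2\le\sum_{j>d_J}(n/j)^{1+2s}(1+|u_j|^p)\lesssim n,
\]
where we used $p\ge2$, $d_J\simeq n$ and \eqref{truth}. All other steps are the same.
\end{proof}

\subsection{Counterexamples for arbitrary variational families}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $\Theta=L^2(\Zz)$, $f_\theta=\theta$, $\theta_0=0$, $V=\mathbb R$ and $\kappa=0$. Let $\lambda$ be uniform on $[0,1]$, and write $\norm{\cdot}$ for the $L^2(\Zz)$ norm. Take $b>d/p$, so that $\Rr$ embeds in $L^2$, and take $\alpha>\max\{b+d/p,\,d(l+1)/p\}$, with $l$ as below. Note that $\chi\psi_1\ne0$.

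(i) Let $\G(\theta)$ be the constant function $\min\{1,\norm\theta\}$, and let $F(t)=t^\nu\min\{1,t\}$. Conditions \ref{con:lip} and \ref{con:stab} hold with $\mu=l=0$. Obtain $Q'$ from $\Pi_N$ by adding $N^{1/p}$ to the coordinate $x_1$. Then $D(Q'\Vert\Pi_N)\lesssim N$, so $R(Q')\lesssim1$. The shift in $\theta$ has norm $\simeq(N/n)^{1/p}=\eps^{-2/p}$. By the symmetry of $\Pi_N$, we therefore have $\norm\theta\gtrsim\eps^{-2/p}$ with $Q'$-probability at least $1/2$.

Let $\Qq$ consist of the single measure $(1-\eps^2)Q_N+\eps^2Q'$. Since $R$ is convex, \eqref{evidence} gives $\gamma_N\lesssim\eps$. The right side of \eqref{general} is thus $\lesssim\eps^r$, whereas the left side is $\gtrsim\eps^{2-2r\nu/p}$. So \eqref{general} forces $r\le2-2r\nu/p$, that is, $r\le2p/(p+2\nu)$.

(ii) Let $\G(\theta)=\norm\theta^\mu\,\mathbf 1_{[0,1/2]}$. As $\mu>1$, Condition \ref{con:lip} holds with $l=\mu-1$. The assumption on $\mu$ says that $\rho:=2\mu/(\mu+1)>p$. Obtain $Q''$ from $\Pi_N$ by giving $x_1$ a density proportional to $(1+|x_1|)^{-1-\rho}$. Then
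\[
D(Q''\Vert\Pi_N)<\infty,\qquad Q''\Ll^{2/(\mu+1)}\simeq Q''\norm\theta^\rho=\infty .
\]
For $N\ge2$ we have $\tau_1<1$, so $Q_N\norm\theta^2<\Pi_N\norm\theta^2$ and $Q_N\ne\Pi_N$. Choose $t>0$ so small that $Q^t=(1-t)\Pi_N+tQ''$ satisfies $D(Q^t\Vert\Pi_N)<D(Q_N\Vert\Pi_N)$. Let $\Qq=\{Q_N,Q^t\}$, so that $\gamma_N\lesssim\eps$. With probability $2^{-N}$ no $X_i$ lies in $[0,1/2]$. On this event the posterior equals $\Pi_N$, so $\hat Q=Q^t$ and $\hat Q\Ll^{2/(\mu+1)}=\infty$.

In both examples $\Qq$ can be made independent of $N$. For large $j$, $\psi_j$ is supported in $\{\chi>1/2\}$, so $\theta$ determines $n^{-1/p}x_j$. By the law of large numbers the priors $\Pi_N$ are then mutually singular. Hence replacing $\Qq$ by its union over $N$ changes neither $\hat Q$ nor $\gamma_N$.
\end{proof}

\section{Proofs of the properties of Besov priors}\label{sec:prior}

Both lemmas hold, with the same proofs and constants, when $j$ runs over a finite set $\{1,\dots,d_J\}$.

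\subsection{An exponential moment}

\begin{lemma}\label{lem:moment}
If $0\le w_j\le1$ and $0\le t\le1/(2p)$, then
\[
\E\exp\Big\{t\sum_jw_j|\xi_j|^p\Big\}\le\exp\Big\{2t\sum_jw_j\Big\}.
\]
\end{lemma}

\begin{proof}
A change of scale gives $\E e^{tw_j|\xi|^p}=(1-ptw_j)^{-1/p}\le e^{2tw_j}$. Multiply over $j$.
\end{proof}

\subsection{A grid for the coefficients}

\begin{lemma}\label{lem:grid}
Let $s>0$. There is $C_0=C_0(p,s)$ with the following property. For each scale $k\ge1$ there are countably many disjoint boxes $B$, of total $\pi$-measure one, such that
\[
\sup_{x,y\in B}\sum_j(k/j)^{1+2s}(x_j-y_j)^2\le C_0k,\qquad
\sum_B\sqrt{\pi(B)}\le e^{C_0k}.
\]
\end{lemma}

\begin{proof}
Let $\delta(t)=\min\{t^{s+1/2},t^{s/2}\}$ and $\delta_j=\delta(j/k)$. For each integer sequence $z$ with finitely many non-zero terms, let
\[
B_z=\prod_j\big[(z_j-\tfrac12)\delta_j,\ (z_j+\tfrac12)\delta_j\big).
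\]
The function $t^{-1-2s}\delta(t)^2=\min\{1,t^{-1-s}\}$ is non-increasing and integrable. So the first bound follows from \eqref{sumint}.

Put $\beta=2+2/s$, so that $\delta(t)^{-\beta}=t^{-1-s}$ for $t\ge1$. For integers $i\ne0$, Markov's inequality for $|\xi|^{2\beta}$ gives
\[
\mathbb P\big(|\xi|\ge|i|\delta_j/2\big)^{1/2}\lesssim(|i|\delta_j)^{-\beta}.
\]
The case $i=1$ and the Borel--Cantelli lemma show that the boxes $B_z$ cover $\pi$-almost every sequence. On $B_z$ we have $|x_j|\ge|z_j|\delta_j/2$ for all $j$. Summing over $i\ne0$ in each coordinate and using \eqref{sumint}, we get
\[
\sum_z\sqrt{\pi(B_z)}\le\prod_j\big(1+C\delta_j^{-\beta}\big)
\le\exp\Big\{k\int_0^\infty\log\big(1+C\delta(t)^{-\beta}\big)\,dt\Big\}.
\]
The integrand is $O(\log(1/t))$ at zero and $O(t^{-1-s})$ at infinity, so the integral is finite.
\end{proof}

\end{document}
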